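# The number of components of the efficient solutions set for set-valued vector equilibrium problems under improvement sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study semicontinuous, concave–convex set-valued vector equilibrium problems on compact convex sets, under an improvement set $E$ contained in a solid ordering cone. For a finite dimensional objective space, the supremum of the number of components of the efficient solutions set over all such problems is exactly $1+\nu(E)$. Here $\nu(E)$ counts the maximal convex sets that contain the origin, avoid $E$ and fail a linear separation property. For Pareto efficiency the supremum is three with two criteria and infinite with three or more. For locally convex objective spaces, we characterize the sets $E$ for which the solutions set is always connected and, for continuous data, always path-connected. With at least two criteria, connectedness can fail on every bounded closed convex subset of a Banach space that is not weakly compact.

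**MSC:** 90C29; 49J40; 52A20

**Keywords:** Set-valued vector equilibrium problems; Improvement sets; Efficient solutions; Scalarization; Connected components

## 1 Introduction

Improvement sets allow exact and approximate solutions of vector problems to be treated together. They were introduced by Chicco et al. [1] and carried over to locally convex spaces by Gutiérrez et al. [2]. Chen et al. [3] used them to formulate a unified vector equilibrium problem.

Connectedness results for equilibrium problems usually rest on linear scalarization. Gong [4] treated weakly and properly efficient solutions in this way. Efficient solutions are harder, because they need not solve any scalar problem with a strictly positive weight. Gong and Yao [5] reached them by a density argument under a strict form of monotonicity. Chen et al. [6] and Han and Huang [7] studied $\varepsilon$-efficient solutions, and Han and Huang [8] gave conditions involving neither compactness nor monotonicity. For monotone affine vector variational inequalities with polyhedral constraints, Yen and Yao [9] proved that a bounded Pareto solution set is connected, and Hieu [10] estimated the number of components in general.

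Liang, Wan and Zhang [11] considered set-valued problems that are concave in the first variable, under an improvement set $E$ contained in the ordering cone $C$. They obtained connectedness for weakly efficient, Henig efficient and Benson proper efficient solutions, and left the case of efficient solutions open. Their theorem needs a point $x$ with $F(x,y)\subset E$ for all $y$. No such point exists under the usual equilibrium condition $0\in F(x,x)$.

Motivated by their question, we answer it for semicontinuous concave–convex problems with $0\in F(x,x)\subset C$ on compact convex sets. We assume no monotonicity, no strict convexity and no convexity of $E$. The main result, Theorem 4.5, determines for every $E\subset C$ the supremum of the number of components when the objective space is finite dimensional. Theorem 5.1 gives an explicit criterion for connectedness in locally convex objective spaces, and shows that connectedness always holds exactly when the solutions found by scalarization are always dense. Theorem 5.3 treats path-connectedness for continuous data, and Theorem 5.4 shows that compactness cannot be dropped.

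## 2 Preliminaries

Let $X$ and $Y\ne\{0\}$ be real locally convex Hausdorff spaces, and let $C\subset Y$ be a pointed closed convex cone with nonempty interior and positive polar cone $C^*$. Fix $k\in\operatorname{int}C$ and put
$$\Delta=\{\varphi\in C^*\mid\varphi(k)=1\}.$$
Then $z\in C$ if and only if $\varphi(z)\ge0$ for all $\varphi\in\Delta$, and $z\in\operatorname{int}C$ if and only if all these inequalities are strict.

**Definition 2.1** ([1, 2]) A nonempty set $E\subset Y$ is an *improvement set* if $0\notin E$ and $E+C=E$.

Throughout, $E$ is an improvement set with $E\subset C$, as in [11, Theorem 4.3]. We write
$$\sigma_E(\varphi)=\inf\varphi(E),\qquad Z(E)=\{p\in\operatorname{cl}E\mid\lambda p\notin E\text{ for some }\lambda>1\}.$$

**Lemma 2.2** *We have $\lambda E\subset E$ for $\lambda\ge1$, $\operatorname{cl}E+\operatorname{int}C\subset E$, and $\operatorname{int}\operatorname{cl}E\subset E$.*

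*Proof* The first inclusion follows from $\lambda e=e+(\lambda-1)e$. If $p\in\operatorname{cl}E$ and $c\in\operatorname{int}C$, the neighborhood $p+c-\operatorname{int}C$ of $p$ meets $E$, so $p+c\in E$. If $z\in\operatorname{int}\operatorname{cl}E$, then $z-\varepsilon k\in\operatorname{cl}E$ for some $\varepsilon>0$, so $z\in E$. □

Let $A\subset X$ be nonempty and convex, and let $F:A\times A\rightrightarrows Y$. The set of *efficient solutions* of the unified set-valued vector equilibrium problem of [11] is
$$\mathrm{Ef}=\mathrm{Ef}(F,A;E)=\{x\in A\mid F(x,A)\cap(-E)=\emptyset\}.$$
For $\varphi\in C^*$ put $f_\varphi(x,y)=\inf\varphi(F(x,y))$.

**Definition 2.3** The problem is *admissible* if $A$ is compact and the following conditions hold.

- **(H1)** $F$ has nonempty compact values and bounded range, and $0\in F(x,x)\subset C$ for all $x\in A$.
- **(H2)** $F$ is $C$-concave in $x$ and $C$-convex in $y$. That is, for $t\in[0,1]$,
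$$F(tx+(1-t)x',y)\subset tF(x,y)+(1-t)F(x',y)+C,$$
$$tF(x,y)+(1-t)F(x,y')\subset F(x,ty+(1-t)y')+C.$$
- **(H3)** For $\varphi\in\Delta$, $f_\varphi$ is upper semicontinuous in $x$ and lower semicontinuous in $y$.

The problem is *skew* if $A$ is compact and finite dimensional, $F$ is single-valued and affine in each variable, and $F(x,y)=-F(y,x)$.

Skew problems are admissible. They are monotone affine vector variational inequalities, since $F(x,y)=T(x)(y-x)$ with $T$ affine and $(T(x)-T(y))(x-y)=0$.

**Lemma 2.4** (Fan [12]) *Let $A$ be nonempty, compact and convex. If $f:A\times A\to\mathbb R$ is upper semicontinuous in $x$, convex in $y$ and zero on the diagonal, then some $x\in A$ satisfies $f(x,y)\ge0$ for all $y\in A$.*

For $x\in A$ and $\varphi\in C^*$ define
$$Q(x)=-F(x,A)-C,\qquad h(x,\varphi)=\sup\varphi(Q(x))=-\inf_{y\in A}f_\varphi(x,y),$$
and let $V_\varphi=\{x\in A\mid h(x,\varphi)=0\}$.

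**Lemma 2.5** *Let the problem be admissible.*

*(i) $Q(x)$ is convex and contains $0$, and $Q(tx+(1-t)x')\subset tQ(x)+(1-t)Q(x')$ for $t\in[0,1]$. Moreover, $x\in\mathrm{Ef}$ if and only if $Q(x)\cap E=\emptyset$.*

*(ii) $h$ is nonnegative, convex and lower semicontinuous in $x$, and sublinear in $\varphi$. For $\varphi_1,\dots,\varphi_n\in\Delta$, the function $h(x,\sum a_i\varphi_i)$ is Lipschitz in $a\in\mathbb R^n_+$, uniformly in $x$. Each $V_\varphi$ is nonempty, compact and convex.*

*(iii) Let $D=D+C$ be nonempty, closed and convex. If $h(x,\varphi)\ge\inf\varphi(D)$ for all $\varphi\in\Delta$, then $Q(x)$ meets $D$. In particular, $Q(x)$ is closed.*

*Proof* Part (i) follows from (H1), (H2) and $E+C=E$. Each $f_\varphi$ is concave in $x$, convex in $y$ and zero on the diagonal. The functionals in $\Delta$ are uniformly bounded on the range of $F$, because $(k-C)\cap(C-k)$ is a neighborhood of zero. With (H3) and Lemma 2.4, this gives (ii).

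For (iii), let $\varepsilon>0$. If $Q(x)$ missed the solid convex set $D-\varepsilon k$, separation would give $\varphi\in\Delta$ with $h(x,\varphi)\le\inf\varphi(D)-\varepsilon$. Hence the nested closed sets
$$\{y\in A\mid f_\varphi(x,y)+\inf\varphi(D)\le\varepsilon\text{ for all }\varphi\in\Delta\}$$
are nonempty, and they have a common point $y$. The set $F(x,y)+D$ is closed, convex and stable under addition of $C$, and no $\varphi\in\Delta$ has a positive infimum on it. It therefore contains $0$, so $Q(x)$ meets $D$. Taking $D=z+C$ with $z\in\operatorname{cl}Q(x)$ proves closedness. □

The term "free" in the next definition is borrowed from integer programming [13].

**Definition 2.6**

(i) A set $K\subset Y$ is *separated from $E$* if some $\varphi\in\Delta$ satisfies $\sup\varphi(K)<\varphi(e)$ for every $e\in E$.

(ii) A set $Q\subset Y$ is *$E$-free* if it is convex, contains $0$ and does not meet $E$.

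(iii) Let $\dim Y<\infty$. An $E$-free set is *singular* if it contains a compact convex set $K\ni0$ such that $tK$ is not separated from $E$ for some $t\in(0,1)$. We denote by $\nu(E)\in\{0,1,\dots,\infty\}$ the number of maximal $E$-free sets that are singular.

By Zorn's lemma, every $E$-free set lies in a maximal one. An $E$-free superset of a singular set is singular.

## 3 Scalarization

The efficient solutions that a single weight can certify form the set
$$\mathrm{Sc}=\{x\in A\mid Q(x)\text{ is separated from }E\}\subset\mathrm{Ef}.$$

**Theorem 3.1** *For an admissible problem, $\mathrm{Sc}$ is connected. It is nonempty if some $\varphi\in\Delta$ is positive on $E$. If $tQ(x)$ is separated from $E$ for every $t\in(0,1)$, then $x\in\operatorname{cl}\mathrm{Sc}$.*

*Proof* Let $\Delta_E$ be the convex set of those $\varphi\in\Delta$ that are positive on $E$. Since $h\ge0$, the set $\mathrm{Sc}$ is the union over $\varphi\in\Delta_E$ of the convex sets
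$$\{x\in A\mid h(x,\varphi)<\varphi(e)\text{ for all }e\in E\}\supset V_\varphi\ne\emptyset.$$
For $\varphi,\psi\in\Delta_E$, the set $\{(t,x)\mid t\in[0,1],\ x\in V_{t\varphi+(1-t)\psi}\}$ is compact by Lemma 2.5(ii). It projects onto $[0,1]$ with connected fibers, so it is connected. Its projection to $A$ lies in $\mathrm{Sc}$ and contains $V_\varphi\cup V_\psi$. Hence $\mathrm{Sc}$ is connected.

If $\varphi$ separates $tQ(x)$ from $E$ and $w\in V_\varphi$, then $h(tx+(1-t)w,\varphi)\le th(x,\varphi)$, so $tx+(1-t)w\in\mathrm{Sc}$. As $A$ is bounded, these points tend to $x$ when $t\to1$. □

**Theorem 3.2** *Let $\dim Y<\infty$. For an admissible problem, $\mathrm{Ef}$ is the union of the nonempty connected set $\mathrm{Ef}\cap\operatorname{cl}\mathrm{Sc}$ and the convex sets*
$$A_Q=\{x\in A\mid Q(x)\subset Q\},$$
*where $Q$ runs over the singular maximal $E$-free sets.*

*Proof* Some $\varphi\in\Delta$ is positive on $C\setminus\{0\}$, so $\mathrm{Ef}\cap\operatorname{cl}\mathrm{Sc}$ is nonempty and connected by Theorem 3.1. Each $A_Q$ is a convex subset of $\mathrm{Ef}$ by Lemma 2.5(i).

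Let $x\in\mathrm{Ef}\setminus\operatorname{cl}\mathrm{Sc}$. The compact set $K=\operatorname{cl}\operatorname{conv}(-F(x,A))$ contains $0$, lies in $Q(x)$ by Lemma 2.5(iii), and satisfies $\max\varphi(K)=h(x,\varphi)$ on $\Delta$. By Theorem 3.1, some $tK$ with $0<t<1$ is not separated from $E$. Thus $Q(x)$ is singular, and $x\in A_Q$ for any maximal $E$-free set $Q\supset Q(x)$. □

For arbitrary $Y$ we use the set
$$R=\{x\in A\mid\text{for each }t\in(0,1)\text{ there is }\varphi\in\Delta\text{ with }th(x,\varphi)<\sigma_E(\varphi)\}.$$
Theorem 3.1 gives $R\subset\operatorname{cl}\mathrm{Sc}$.

**Theorem 3.3** *Let $\operatorname{cl}E$ be convex and let the problem be admissible. If $x\in\mathrm{Ef}\setminus R$, then $x\in V_\varphi$ for some $\varphi\in\Delta$ that vanishes at a point of $Z(E)$.*

*Proof* There is $t\in(0,1)$ with $th(x,\cdot)\ge\sigma_E$ on $\Delta$. Lemma 2.5(iii), with $D=t^{-1}\operatorname{cl}E$, gives $q\in Q(x)$ such that $p=tq\in\operatorname{cl}E$. As $q\notin E$, we have $p\in Z(E)$.

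By Lemma 2.2, $Q(x)$ misses $\operatorname{int}\operatorname{cl}E$. Separation gives $\varphi\in\Delta$ with
$$h(x,\varphi)\le\sigma_E(\varphi)\le th(x,\varphi).$$
Hence $h(x,\varphi)=0$, and $0\le\varphi(p)\le th(x,\varphi)=0$. □

**Lemma 3.4** *Let $\dim Y<\infty$.*

*(i) If $\operatorname{cl}E$ is not convex, there is a singular $E$-free set.*

*(ii) Let $p\in\operatorname{cl}E$, $\lambda>1$ and $\lambda p\notin E$. If $\varphi\in\Delta$ vanishes at $p$ and at some $e\in E$, then $\{\varphi<0\}\cup[0,\lambda p]$ is a singular $E$-free set.*

*Proof* (i) There are $q\in\operatorname{conv}E\setminus\operatorname{cl}E$ and $\lambda>1$ with $\lambda q\notin E$. The segment $K=[0,\lambda q]$ is $E$-free by Lemma 2.2. Since $\lambda^{-1}K$ meets $\operatorname{conv}E$, it is not separated from $E$.

(ii) The set is $E$-free and contains
$$K=[0,\lambda p]+\{se-rk\mid s^2\le r\le1\}.$$
Let $\psi\in\Delta$. If $\psi(e)=0$, then $\psi(e)\le\max\psi(\lambda^{-1}K)$. If $\psi(e)>0$, then $\psi(se-s^2k)>0$ for small $s>0$. In that case $\max\psi(\lambda^{-1}K)\ge\psi(p+\varepsilon k)$ for some $\varepsilon>0$, and $p+\varepsilon k\in E$. Thus $\lambda^{-1}K$ is not separated from $E$. □

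## 4 The number of components of the solutions set

In this section $Y$ is finite dimensional and carries a Euclidean norm. We show that the bound implied by Theorem 3.2 is sharp for every $E$. The first lemma turns singular sets into components. The choice of $\psi'$ in its second step imitates the price player of Arrow and Debreu [14].

**Lemma 4.1** *Let $K_1,\dots,K_n$ be compact $E$-free sets, $0<t<s<1$, $s>1/2$ and $\beta>0$. Suppose that:*

*(a) no $tK_i$ is separated from $E$;*

*(b) $\sum_j\alpha_jK_j$ meets $E$ whenever $\alpha_1,\dots,\alpha_n\ge0$, one of these numbers equals $s$, and $1-\beta<\sum_j\alpha_j\le1$.*

*Then there is a skew problem for which $\mathrm{Ef}$ has at least $n+1$ components.*

*Proof* Put $h_i(\psi)=\max\psi(K_i)$ and fix $\ell\in\Delta\cap\operatorname{int}C^*$. By (a), for each $\psi\in C^*\setminus\{0\}$ some $e\in E$ satisfies $\psi(e)\le th_i(\psi)$. In particular $h_i(\ell)>0$.

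*Step 1.* We claim that there is a bounded set $E_0\subset E$ such that, for all $i$ and all $\psi\in\Delta$,
$$\psi(e)\le sh_i(\psi)\quad\text{for some }e\in E_0.\tag{1}$$
If $h_i(\psi)>0$, apply (a) to $\psi+\varepsilon\ell$ with $\varepsilon=(s-t)h_i(\psi)/(th_i(\ell))$. We obtain $e\in E$ with $\psi(e)+\varepsilon\ell(e)\le sh_i(\psi)$. Both terms on the left are nonnegative, so
$$\psi(e)\le sh_i(\psi),\qquad\ell(e)\le\frac{st}{s-t}\,h_i(\ell).$$
The second inequality confines $e$ to a bounded subset of $C$.

The remaining weights form the convex set $\{\psi\in\Delta\mid h_i(\psi)=0\}$. If it is nonempty, take $\psi_0$ in its relative interior and $e\in E$ with $\psi_0(e)\le0$. The function $\psi\mapsto\psi(e)$ is linear and nonnegative on this set, so it vanishes there identically. This proves the claim.

*Step 2.* Let $D$ be a closed ball containing all the sets $E_0-sK_i$, and let $W=\Delta\times D$. For $w=(\psi,z)$ and $w'=(\psi',z')$ in $W$, put
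$$N(w,w')=\big(z'-\psi(z')k\big)-\big(z-\psi'(z)k\big).$$
This map is skew-symmetric and affine in each variable, so $N(w,W)$ is convex and contains $0$. We claim that
$$\big(sK_i+N(w,W)\big)\cap E\ne\emptyset\quad\text{for all }w\in W\text{ and all }i.\tag{2}$$
By (1), there are $e\in E_0$ and $q\in K_i$ such that $z'=e-sq$ satisfies $\psi(z')\le0$. Choose $\psi'\in\Delta$ maximizing $\psi'(z)$. Then $\psi'(z)k-z\in C$, and therefore $sq+N(w,w')\in e+C\subset E$.

*Step 3.* Let $A$ be the compact convex set of all points
$$x=(\alpha_0,\alpha_1,\dots,\alpha_n,\ \alpha_0q_1,\dots,\alpha_0q_n,\ \alpha_0w),$$
where $\alpha_j\ge0$, $\sum_{j=0}^n\alpha_j=1$, $q_j\in K_j$ and $w\in W$. Define $F$ by
$$-F(x,x')=\alpha_0'\sum_{j=1}^n\alpha_jq_j'-\alpha_0\sum_{j=1}^n\alpha_j'q_j+\beta^{-1}\alpha_0\alpha_0'N(w,w').$$
The right side is a skew-symmetric bilinear expression in the coordinates of $x$ and $x'$, so the problem is skew. Taking $\alpha_0'=1$ gives
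$$-F(x,A)\supset\sum_{j=1}^n\alpha_jK_j+\beta^{-1}\alpha_0N(w,W).\tag{3}$$

Suppose that $\alpha_i=s$ for some $i\ge1$. The right side of (3) then meets $E$, by (2) if $\alpha_0\ge\beta$ and by (b) if $\alpha_0<\beta$. Hence $\mathrm{Ef}$ is covered by the $n+1$ disjoint relatively open sets
$$\{\alpha_1>s\},\ \dots,\ \{\alpha_n>s\},\ \{\max_{i\ge1}\alpha_i<s\}.$$
Each of them contains a solution. The point with $\alpha_i=1$, $i\ge1$, has $-F(x,A)=K_i$, so it is efficient. A point of $V_\ell$ is efficient as well, and (3) gives $\sum_{j\ge1}\alpha_jh_j(\ell)\le0$ there, so $\alpha_0=1$. □

For an $E$-free set $Q$, let $Q^\infty$ be the convex cone $\{r\mid\mathbb R_+r\subset Q\}$. We say that $Q_1$ and $Q_2$ *clash* if $Q_1^\infty+Q_2^\infty$ meets $E$.

**Lemma 4.2** *If there are $n\ge1$ pairwise clashing singular $E$-free sets, then there is a skew problem for which $\mathrm{Ef}$ has at least $n+1$ components.*

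*Proof* Call the sets $Q_1,\dots,Q_n$. Choose compact convex sets $K_i\subset Q_i$ containing $0$, and a common $t\in(0,1)$, for which (a) holds. Fix $s\in(\max\{t,1/2\},1)$ and $\beta=(1-s)/n$. For $i\ne j$ choose $r_{ij}\in Q_i^\infty$ with $r_{ij}+r_{ji}\in E$, and enlarge $K_i$ within $Q_i$ so that it contains every $r_{ij}/\beta$.

In the situation of (b), with $\alpha_i=s$, we have $\sum_{j\ne i}\alpha_j>(n-1)\beta$. So $\alpha_j>\beta$ for some $j\ne i$, and $r_{ij}+r_{ji}\in\alpha_iK_i+\alpha_jK_j$. Lemma 4.1 applies. □

The next lemma adapts the familiar lexicographic description of hemispaces [15].

**Lemma 4.3** *For each maximal $E$-free set $Q$ there is a partition $Y=H\cup L\cup(-H)$ with the following properties. The set $L$ is a linear subspace. The set $H$ is convex, possibly empty, and stable under positive multiples and under addition of $L$. Finally,*
$$Q=H\cup(Q\cap L),\qquad0\in\operatorname{int}_L(Q\cap L).$$

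*Proof* For any such partition, $H\cup T$ is convex whenever $T\subset L$ is convex. Since $Q-C$ is $E$-free, maximality gives $-C\subset Q$.

Start with $H=\emptyset$ and $L=Y$. If $0\notin\operatorname{int}_L(Q\cap L)$, there is a nonzero linear functional $\varphi$ on $L$ with $\varphi\le0$ on $Q\cap L$. Then $\varphi\ge0$ on $C\cap L\supset E\cap L$. Put $H'=H\cup\{z\in L\mid\varphi(z)<0\}$ and $L'=\ker\varphi$. The set $H'\cup(Q\cap L')$ is $E$-free and contains $Q$, so it equals $Q$. Replace $(H,L)$ by $(H',L')$ and repeat. The process stops because $\dim L$ decreases. □

**Lemma 4.4** *Suppose that some singular maximal $E$-free set $Q$ has $\dim L\ge2$ and $E\cap L\ne\emptyset$. Then for every $n$ there is a skew problem for which $\mathrm{Ef}$ has at least $n+1$ components.*

*Proof* Take $K\subset Q$ and $t$ as in Definition 2.6(iii). Replace $K$ by $t'K$ and $t$ by $t/t'$, where $t<t'<1$. Then $K_0=K\cap L$ lies in $\operatorname{int}_L(Q\cap L)$, so it has positive distance from $E\cap L$. Rescale the norm so that this distance is $n$. Fix $e\in E\cap L$ and define
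$$a(r)=\operatorname{dist}(K_0+\mathbb R_+r,\ E\cap L),\qquad r\in L\setminus C.$$
Put $\kappa=\max_{z\in K_0}\|z\|$. Since $\operatorname{dist}(K_0+\tau r,C)\ge\tau\operatorname{dist}(r,C)-\kappa$, only bounded multiples of $r$ matter, locally uniformly in $r$. Hence $a$ is continuous. Its domain is star-shaped about $-e$, and $a(-e)=n$ because $E+\mathbb R_+e=E$.

*Case 1: $a$ is everywhere positive.* As $\dim L\ge2$ and $C$ is pointed, there is $u\in L\setminus(C\cup-C)$. Choose distinct small numbers $\tau_1,\dots,\tau_n$ so that $r_j=u+\tau_je\notin C\cup-C$. The sets $H\cup(K_0+\mathbb Rr_j)$ are $E$-free, and they are singular because they contain $K$. They clash pairwise because $e\in\mathbb Rr_i+\mathbb Rr_j$ for $i\ne j$. Lemma 4.2 applies.

*Case 2: $a$ vanishes somewhere.* By connectedness there are $r_1,\dots,r_n$ with $a(r_j)=j$. Fix $s\in(\max\{t,1/2\},1)$ and put
$$\beta=\frac{1-s}{n^2+n+2+\kappa}.$$
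Choose $\tau$ so large that
$$\operatorname{dist}(K_0+[0,\beta\tau]r_j,\ E\cap L)<j+\beta,\qquad j=1,\dots,n.\tag{4}$$
Let $B$ be the closed unit ball of $L$, and set
$$T_j=K_0+(j-\beta)B+[0,\tau]r_j,\qquad K_j=\operatorname{conv}(K\cup T_j).$$
Since $a(r_j)=j$, the set $T_j$ misses $E$. So $K_j\subset H\cup T_j$ is $E$-free, and (a) holds.

Let $\alpha_1,\dots,\alpha_n$ be as in (b), and let $l$ be the least index with $\alpha_l\ge\beta$. Then $\sum_{j\ge l}\alpha_j\ge1-n\beta$ and $\alpha_l\le s$. Consequently
$$\sum_j\alpha_j(j-\beta)\ge(l+1)(1-n\beta)-s-\beta\ge l+\beta+\beta\kappa.$$
Also $K_0\subset(\sum_j\alpha_j)K_0+\beta\kappa B$. It follows that
$$\sum_j\alpha_jT_j\supset K_0+(l+\beta)B+[0,\beta\tau]r_l,$$
and this set meets $E$ by (4). Thus (b) holds and Lemma 4.1 applies. □

**Theorem 4.5** *Let $\dim Y<\infty$ and let $E\subset C$ be any improvement set. The supremum of the number of components of $\mathrm{Ef}(F,A;E)$ over all admissible problems equals*
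$$1+\nu(E).$$
*The supremum over skew problems is the same.*

*Proof* Theorem 3.2 gives the upper bound and shows that $\mathrm{Ef}\ne\emptyset$. If Lemma 4.4 applies, both suprema are infinite, and so is $\nu(E)$ by the upper bound.

Otherwise, Lemma 4.3 and maximality show that each singular maximal $E$-free set $Q$ is of one of two types.

- **Type I.** $E\cap L=\emptyset$ and $Q=H\cup L=Q^\infty$.
- **Type II.** $L=\mathbb Re$ with $e\in E$, $Q=H\cup(L\setminus E)$ and $Q^\infty=H\cup(-\mathbb R_+e)$.

By Lemma 4.2, it suffices to show that two such sets $Q_1,Q_2$ which do not clash are equal.

If they do not clash, $P=Q_1^\infty+Q_2^\infty$ is an $E$-free cone. We claim that $P=Q_i^\infty$ for $i=1,2$. For type I this follows from maximality. For type II, a point $z\in P\setminus Q_i^\infty$ would be a positive multiple of $e_i$ or would belong to $-H_i$. In the latter case $e_i-z\in H_i\subset P$. Either way $e_i\in P$, which is impossible.

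If one of the two sets is of type I, it equals $P$ and is contained in the other, so they coincide. Suppose both are of type II. If $L_1\ne L_2$, then $e_2\notin H_1\cup L_1$, so $-e_2\in H_1$ and $2e_1-e_2\in P$. Likewise $2e_2-e_1\in P$. Adding gives $e_1+e_2\in P\cap E$, a contradiction. Hence $L_1=L_2$ and $Q_1=P\cup(L_1\setminus E)=Q_2$. □

**Corollary 4.6** *Let $E=C\setminus\{0\}$. If $\dim Y=2$, the efficient solutions set of an admissible problem has at most three components, and some skew problem has three. If $3\le\dim Y<\infty$, there is no finite bound, even for skew problems.*

*Proof* Let $\dim Y=2$. Every $E$-free set $Q$ lies in $\{\varphi\le0\}$ for some $\varphi\in\Delta$. If $Q$ is singular, $\varphi$ vanishes at a point of $E$, and $Q\subset\{\varphi<0\}\cup(\ker\varphi\setminus E)$. There are exactly two such $\varphi$. The two resulting sets are $E$-free, they are singular by Lemma 3.4(ii) with $p=0$, and neither contains the other. So $\nu(E)=2$.

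Let $\dim Y\ge3$, and let $\varphi\in\Delta$ vanish at a point of $E$. The linear functionals $\psi$ on $\ker\varphi$ that are positive on $E\cap\ker\varphi$ form a nonempty open set. Each gives a singular $E$-free cone $\{\varphi<0\}\cup\{z\in\ker\varphi\mid\psi(z)\le0\}$. Two linearly independent functionals give clashing cones, so Lemma 4.2 applies for every $n$. □

**Example 4.7** Let $C=\mathbb R^3_+$ and $k=(1,1,1)$. Let $E$ consist of all $z\in C$ with $z_1+z_2+z_3\ge1$ and at least two positive coordinates. This is a convex improvement set, and the largest possible number of components is seven.

Indeed, let $Q$ be singular. By strict separation, $tQ$ meets $\operatorname{cl}E$ for some $t\in(0,1)$. So $Q$ contains $\lambda u_i$ for a unit coordinate vector $u_i$ and some $\lambda>1$. Take $\varphi\in\Delta$ with $\sup\varphi(Q)\le\sigma_E(\varphi)=\min_j\varphi(u_j)$. Then $\varphi(u_i)=0$ and $\varphi\le0$ on $Q$. Singularity forces $\varphi$ to vanish at a point of $E$, so $\varphi(z)=z_j$ for some $j\ne i$.

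Let $l$ be the third index. If $z\in Q$ had $z_j=0$ and $z_l>0$, the segment $[z,\lambda u_i]$ would meet $E$. Hence
$$Q\subset\{z_j<0\}\cup\{z_j=0,\ z_l\le0\}.$$
These six sets are $E$-free, singular by Lemma 3.4(ii), and mutually incomparable. Thus $\nu(E)=6$.

**Remark 4.8** The bound in Theorem 4.5 does not depend on the number of variables. Corollary 4.6 also shows that the result of [9] on bounded Pareto sets depends on the polyhedrality of the constraints; compare [16, Question 5.2].

## 5 Connectedness of the solutions set

We return to an arbitrary locally convex space $Y$.

**Theorem 5.1** *For an improvement set $E\subset C$, the following are equivalent.*

*(i) $\mathrm{Ef}$ is connected for every admissible problem.*

*(ii) $\mathrm{Ef}$ is connected for every skew problem.*

*(iii) $\mathrm{Ef}\subset\operatorname{cl}\mathrm{Sc}$ for every admissible problem.*

*(iv) $E$ satisfies the condition*
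$$\operatorname{cl}E\text{ is convex}\quad\text{and}\quad Z(E)+E\subset\operatorname{int}C.\tag{5}$$

*In this case $\mathrm{Ef}$ is nonempty for every admissible problem.*

*Proof* (iv)⇒(iii). We know that $R\subset\operatorname{cl}\mathrm{Sc}$. If $x\in\mathrm{Ef}\setminus R$, Theorem 3.3 gives $\varphi\in\Delta$ and $p\in Z(E)$ with $x\in V_\varphi$ and $\varphi(p)=0$. Then $\varphi(e)=\varphi(p+e)>0$ for all $e\in E$, so $x\in\mathrm{Sc}$.

(iii)⇒(i) follows from Theorem 3.1, and (i)⇒(ii) is clear.

(ii)⇒(iv). Suppose that (5) fails. Then either a segment between two points of $E$ leaves $\operatorname{cl}E$, or there are $p\in Z(E)$ and $e\in E$ with $p+e\notin\operatorname{int}C$. In the second case some $\varphi\in\Delta$ vanishes at both $p$ and $e$.

Let $Y_0$ be the span of $k$ and the two points concerned. Then $E\cap Y_0$ is an improvement set for the solid cone $C\cap Y_0$ of $Y_0$. In the second case $p\in\operatorname{cl}(E\cap Y_0)$, because $p+\varepsilon k\in E$ for $\varepsilon>0$. Lemma 3.4 and Lemma 4.2 with $n=1$ give a skew problem with values in $Y_0$ whose solutions set for $E\cap Y_0$ is disconnected. That set equals $\mathrm{Ef}(F,A;E)$.

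Finally, assume (5). If $0\notin\operatorname{cl}E$, separation gives $\ell\in\Delta$ with $\sigma_E(\ell)>0$. If $0\in\operatorname{cl}E$, then $0\in Z(E)$, and (5) together with Lemma 2.2 gives $E=\operatorname{int}C$. In both cases $\mathrm{Sc}\ne\emptyset$ by Theorem 3.1. □

**Remark 5.2**

(i) The second part of (5) says that no proper exposed face of $C$ meets both $E$ and $Z(E)$. It holds automatically when $E$ is open, so it cannot be detected from weakly efficient solutions.

(ii) Among the sets with $0\in\operatorname{cl}E$, only $\operatorname{int}C$ satisfies (5).

(iii) The closure of $E$ is convex and $Z(E)=\emptyset$ if $E$ is closed and convex, or if $E=c+(C\setminus\{0\})$ with $c\in C\setminus\{0\}$. The latter case is $\varepsilon$-efficiency, and $c$ may lie on the boundary of $C$.

(iv) Convexity of $E$ is neither sufficient nor necessary. Example 4.7 shows that it is not sufficient. The nonconvex set $\{z\in\mathbb R^2_+\mid z_1+z_2>1\}\cup\{(1,0),(0,1)\}$ satisfies (5).

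We call an admissible problem *continuous* if $F$ is Hausdorff continuous on $A\times A$. When $\dim Y\ge2$, fix a two dimensional subspace $\Pi$ containing $k$. The cone $C\cap\Pi$ is generated by two vectors $c_1,c_2$, which we scale so that $c_1+c_2=k$.

**Theorem 5.3** *Let $\dim Y\ge2$ and let $E\subset C$ be an improvement set.*

*(i) $\mathrm{Ef}$ is path-connected for every continuous admissible problem if and only if (5) holds and $E\ne\operatorname{int}C$.*

*(ii) If $\operatorname{cl}E$ is convex and $Z(E)=\emptyset$, then $\mathrm{Ef}$ is contractible for every continuous admissible problem.*

*Proof* Necessity in (i). Condition (5) is necessary by Theorem 5.1. For $E=\operatorname{int}C$, let
$$\Sigma=\operatorname{cl}\{(t,(1-t)^2,\sin(1/t))\mid0<t\le1\},\qquad A=\operatorname{conv}\Sigma,$$
and $F(x,y)=(y_1-x_1)c_1+(y_2-x_2)c_2$. A point $x\in A$ is a solution exactly when $x_2=(1-x_1)^2$. By strict convexity of the parabola, $\mathrm{Ef}=\Sigma$. This is a topologist's sine curve, which is not path-connected.

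Sufficiency in (i), and (ii). Under either hypothesis, (5) holds and $0\notin\operatorname{cl}E$. Fix $\ell\in\Delta$ with $\sigma_E(\ell)>0$, and put
$$U=\{x\in A\mid h(x,\varphi)<\sigma_E(\varphi)\text{ for some }\varphi\in\Delta\}\subset\mathrm{Ef}\cap R.$$
The functions $f_\varphi$, $\varphi\in\Delta$, are equicontinuous on the compact set $A\times A$. Hence
$$d(x,x')=\sup_{\varphi\in\Delta,\ y\in A}|f_\varphi(x,y)-f_\varphi(x',y)|$$
is a continuous pseudometric on $A$. The covers below are open for the pseudometric $d(x,x')+|t-t'|$, so they admit locally finite partitions of unity.

*Step 1: $\mathrm{Ef}\cap R$ is contractible.* Cover $R\times[0,1)$ by the sets $\{(x,t)\mid th(x,\varphi)<\sigma_E(\varphi)\}$, $\varphi\in\Delta$, removing the points with $t=0$ when $\varphi\ne\ell$. Take a subordinate partition of unity $(a_i)$ with corresponding weights $\varphi_i$, and set
$$\varphi_{x,t}=\sum_ia_i(x,t)\varphi_i,\qquad\eta(x,t)=\sum_ia_i(x,t)\big(\sigma_E(\varphi_i)-th(x,\varphi_i)\big)>0.$$
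Then $\varphi_{x,0}=\ell$. Concavity of $\sigma_E$ and convexity of $h(x,\cdot)$ give
$$th(x,\varphi_{x,t})+\eta(x,t)\le\sigma_E(\varphi_{x,t}).$$
By Lemma 2.5(ii), the sets $\{(x,t)\mid h(w,\varphi_{x,t})<\eta(x,t)\}$, $w\in A$, form another open cover. A second partition of unity gives a continuous map $w(x,t)\in A$ with $h(w(x,t),\varphi_{x,t})<\eta(x,t)$. Therefore
$$\Gamma(x,t)=tx+(1-t)w(x,t)\in U.$$
Since $A$ is bounded, $\Gamma$ extends continuously by $\Gamma(x,1)=x$. The map $\Gamma(\cdot,0)$ takes values in the convex set $\{h(\cdot,\ell)<\sigma_E(\ell)\}\subset U$. This proves Step 1. It also proves (ii), where $\mathrm{Ef}\subset R$ by Theorem 3.3.

*Step 2: each $x\in\mathrm{Ef}\setminus R$ is joined to $U$ by two segments in $\mathrm{Ef}$.* As in the proof of Theorem 5.1, $x\in V_\varphi\subset\mathrm{Ef}$ for some $\varphi\in\Delta$. For $\tau>0$, Lemma 2.4 gives $x_\tau\in A$ with
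$$f_\varphi(x_\tau,y)+\tau f_\ell(x_\tau,y)\ge0\quad\text{for all }y\in A.$$
Let $\bar x$ be a cluster point of $(x_\tau)$ as $\tau\downarrow0$. Then $\bar x\in V_\varphi$, so $[x,\bar x]\subset\mathrm{Ef}$. Fix $\tau$ with $d(x_\tau,\bar x)\le\sigma_E(\ell)/2$. For $z=(1-\lambda)\bar x+\lambda x_\tau$ with $0<\lambda\le1$, concavity gives
$$f_\varphi(z,y)\ge-\lambda\tau f_\ell(x_\tau,y),\qquad f_\ell(z,y)\ge f_\ell(x_\tau,y)-\sigma_E(\ell)/2.$$
Since $f_{\varphi+\lambda\tau\ell}\ge f_\varphi+\lambda\tau f_\ell$, we obtain
$$h(z,\varphi+\lambda\tau\ell)\le\lambda\tau\sigma_E(\ell)/2<\sigma_E(\varphi+\lambda\tau\ell).$$
Thus $(\bar x,x_\tau]\subset U$. □

The last theorem concerns the feasible set. Its proof combines James's triangular sequences [17] with the classical game in which the player naming the larger integer wins.

**Theorem 5.4** *Let $\dim Y\ge2$, let $E\subset C$ be an improvement set, and let $A$ be a nonempty bounded closed convex subset of a Banach space $X$.*

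*(i) If $A$ is weakly compact and (5) holds, then $\mathrm{Ef}$ is nonempty and weakly connected for every $F$ satisfying (H1)–(H3) in the norm topology.*

*(ii) If $A$ is not weakly compact, there is a Lipschitz map $F:A\times A\to\Pi$ satisfying (H1)–(H3) and $F(x,y)=-F(y,x)$ for which $\mathrm{Ef}$ is disconnected in both the weak and the norm topology.*

*Proof* (i) Norm lower semicontinuous convex functions on $A$ are weakly lower semicontinuous. So the problem is admissible for the weak topology, and Theorem 5.1 applies.

(ii) The weak* closure of $A$ in $X^{**}$ contains a point $x^{**}\notin X$. Fix $0<\theta<\operatorname{dist}(x^{**},X)$. Inductively choose $g_n\in X^*$ of norm at most one, vanishing at $x_1,\dots,x_{n-1}$, with $x^{**}(g_n)>\theta$. Then choose $x_n\in A$ approximating $x^{**}$ on $g_1,\dots,g_n$. This gives
$$g_m(x_n)>\theta\quad(m\le n),\qquad g_m(x_n)=0\quad(m>n).\tag{6}$$
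Keep $x_1,x_2$ and pass to a subsequence of the other points along which $g_2$ and $g_3$ converge. A suitable affine function $g=ag_2+bg_3-1$ then satisfies $g(x_1)=-1$, $g(x_2)=1$ and $g(x_n)\to0$. After discarding finitely many terms and relabeling the pairs $(x_n,g_n)$, we still have (6), and $|g(x_n)|\le1/2$ for $n\ge3$.

For a finitely supported probability vector $\mu$, put $x_\mu=\sum\mu_nx_n$ and $g_\mu=\sum\mu_ng_n$. Let $A_0$ be the set of all $x_\mu$, and define
$$\omega(x,y)=\inf_\mu\big(g_\mu(x)+\|y-x_\mu\|\big).$$
This function is concave in $x$, convex in $y$ and $1$-Lipschitz in each variable. If $n$ lies beyond the support of a probability vector $\lambda$, then (6) gives
$$\omega(x_\lambda,x_n)\le0,\qquad\omega(x_n,x_\lambda)\ge\inf_\mu\big(g_\mu(x_n)+g_n(x_\mu)\big)\ge\theta.$$
Put $\delta=\operatorname{diam}A$, $\rho=2+4\delta\operatorname{Lip}(g)$ and
$$\Omega(x,y)=\omega(x,y)-\omega(y,x)+\rho\big(\operatorname{dist}(y,A_0)-\operatorname{dist}(x,A_0)\big).$$
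Then $\Omega$ is skew-symmetric, concave in $x$ and convex in $y$. Comparing $x$ with almost nearest points of $A_0$, we get
$$\limsup_n\Omega(x,x_n)\le-\theta\quad\text{for all }x\in A.\tag{7}$$
Choose $\gamma>0$ with $(\gamma\theta/2)k\in E$, and let
$$F(x,y)=\gamma\big[\Omega(x,y)\,k+12\delta\,(g(y)-g(x))(c_1-c_2)\big].$$
This map is Lipschitz, skew-symmetric and satisfies (H1)–(H3). If $g(x)=0$, then (7) gives $-F(x,x_n)\in(\gamma\theta/2)k+C\subset E$ for large $n$. So $\mathrm{Ef}$ misses the hyperplane $\{g=0\}$.

It remains to show that $x_1,x_2\in\mathrm{Ef}$. Define $\varphi$ on $\Pi$ by $\varphi(c_1)=2/3$ and $\varphi(c_2)=1/3$. Then
$$\gamma^{-1}\varphi(F(x_1,y))=\big[\omega(x_1,y)-\omega(y,x_1)+4\delta(g(y)+1)\big]+\rho\operatorname{dist}(y,A_0).$$
For $y=x_\mu$ we have $\|y-x_1\|\le\delta(1-\mu_1)\le2\delta(g(y)+1)$, so the bracket is nonnegative on $A_0$. The bracket is $\rho$-Lipschitz, hence the whole expression is nonnegative on $A$. Since $\varphi>0$ on $E\cap\Pi$, we conclude that $x_1\in\mathrm{Ef}$. Interchanging the two values of $\varphi$ gives $x_2\in\mathrm{Ef}$ in the same way. □

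**Remark 5.5** In [11], compactness is replaced by the existence of $x_0$ with $F(x_0,A)\subset E$. Under that assumption and $C$-concavity, $\mathrm{Ef}$ is star-shaped about $x_0$. Indeed, $x_0\in\mathrm{Ef}$ because $C$ is pointed. For $x\in\mathrm{Ef}$ and $0<t\le1$, we have $F(tx+(1-t)x_0,y)\subset tF(x,y)+C$, and this set misses $-E$ by Lemma 2.2. The phenomena above appear only when that assumption is removed.

## 6 Conclusions

For admissible problems under an improvement set $E\subset C$, the efficient solutions set is always connected exactly when (5) holds. This answers the question of [11] for this class. With finitely many criteria, the solutions set is the union of one connected part, in which the scalarized solutions are dense, and at most $\nu(E)$ convex sets. The resulting bound $1+\nu(E)$ on the number of components is sharp for every $E$. We have not treated improvement sets that are not contained in $C$, and the condition for contractibility in Theorem 5.3(ii) is only shown to be sufficient.
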